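\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\sinit}{s_{\mathrm{in}}}
\newcommand{\Ph}{\widehat P}
\newcommand{\qh}{\widehat q}
\newcommand{\Vh}{\widehat V}
\newcommand{\lh}{\widehat\ell}
\newcommand{\muh}{\widehat\mu}
\newcommand{\Eh}{\widehat{\mathbb E}}

\title{Minimax-Optimal, First-Order, and Best-of-Both-Worlds Regret for Stochastic Shortest Path with Bandit Feedback and Unknown Transitions}
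\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic shortest path (SSP) problems with adversarial costs, bandit feedback, and unknown transitions. For $S$ states, $A$ actions, $K$ episodes, diameter $D$, and an optimal policy with expected hitting time $T_\star$, \citet{CL21} obtained regret $\otil(\sqrt{S^3A^2DT_\star K})$, against a lower bound of $\Omega(\sqrt{SADT_\star K})$. We close this gap in the leading term. With high probability against an adaptive adversary, our algorithm has regret
$\otil(\sqrt{SA\min\{DT_\star K,\Tm L^\star\}})$
plus a term polynomial in $S$, $A$, $\Tm$, and $\log K$. Here $L^\star$ is the total cost of the optimal policy and $\Tm$ is its largest expected hitting time. The algorithm runs FTRL over a confidence polytope on estimated advantages, with a baseline chosen so that the leading bias of the estimates telescopes across episodes. For i.i.d.\ costs with unique optimal actions, it also has gap-dependent regret polylogarithmic in $K$.
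\end{abstract}

\section{Introduction}

We consider worst-case, first-order, and best-of-both-worlds guarantees for stochastic shortest path (SSP) problems. In each of $K$ episodes, a learner moves through a Markov decision process (MDP) with $S$ states and $A$ actions until it reaches a goal. The transitions are unknown, the costs are chosen by an adversary, and only the costs along the trajectory are revealed. The model contains multi-armed bandits and loop-free episodic MDPs.

For multi-armed bandits, \citet{Z26a} recently attained all three guarantees with one algorithm, and proposed richer feedback models and high-probability bounds as the next steps. For SSP, even the worst-case rate has been open. Let $D$ be the diameter, and let $T_\star$ and $\Tm$ be the expected hitting times of the optimal policy from the initial state and from the worst state. With known transitions, the minimax regret is $\widetilde\Theta(\sqrt{SADT_\star K})$ \citep{CLW21}. With unknown transitions, the bound of \citet{CL21} is larger by a factor $S\sqrt A$. The corresponding gap for loop-free MDPs was closed in late 2026 \citep{KNCD26,LT26}. However, removing the loops of an SSP requires about $\Tm$ copies of each state, and the optimal loop-free rate then becomes $\sqrt{SA\Tm^3K}$. This leads to the following question.
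\begin{center}
\emph{Can the known-transition rate for adversarial SSP with bandit feedback be attained without knowing the transitions, by an algorithm that also adapts to small and to stochastic costs?}
\end{center}

We show that it can. Theorem~\ref{thm:main} gives, with high probability against an adaptive adversary, a regret bound with leading term
\[
\otil\Bigl(\sqrt{SA\min\{DT_\star K,\ \Tm L^\star\}}\Bigr),
\]
where $L^\star$ is the total cost of the optimal policy. Theorem~\ref{thm:stoch} gives polylogarithmic gap-dependent regret for the same algorithm under i.i.d.\ costs. To our knowledge, these are the first minimax-optimal and the first best-of-both-worlds guarantees in this setting. The bounds contain a polynomial in $S,A,\Tm$, and $\log K$ whose degree is very large and has not been optimized. The minimax rate is therefore determined only for $K$ above a polynomial threshold.

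The proof rests on three choices, derived in Section~\ref{sec:main}. We run follow-the-regularized-leader (FTRL) on advantages, which removes the usual charge for optimism about the transitions. We estimate the advantages with a running baseline, which makes the leading error of the importance weights telescope. Finally, we use a regularizer whose range scales with the number of state-action pairs, although the policies depend on the time step.

\subsection{Related work}

Adversarial SSP was introduced by \citet{RM21}. \citet{CLW21} settled the case of known transitions, and we use their truncation and time-weighted costs. Unknown transitions with bandit feedback were treated by \citet{CL21} and, with a larger dependence on $\Tm$, by \citet{CLR22}. In loop-free MDPs, the bound of \citet{JJLSY20} is linear in $S$. \citet{KNCD26} reduced this to $\sqrt S$ by delaying feedback, and \citet{LT26} obtained the minimax rate against an oblivious adversary; see also \citet{LRCM26} and \citet{Z26b}.

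First-order and best-of-both-worlds guarantees for bandits go back to \citet{AAGO06} and \citet{BS12}. \citet{Z26a} combines them with no logarithm in the leading first-order term, and \citet{ZZLM26} obtain first-order bounds for feedback graphs. For loop-free MDPs with unknown transitions, \citet{LLWZ20}, \citet{JHL21}, \citet{DWZ23}, and \citet{LTY26} prove one or both guarantees, with adversarial bounds linear in $S$.

Several of our components come from earlier work. The confidence polytope follows \citet{RM19} and \citet{JJLSY20}. Advantages underlie policy optimization \citep{EKM09} and the loss-shifting analysis of \citet{JHL21}. Our estimator has the doubly robust form of \citet{KU20}, with an implicit-exploration offset \citep{N15}. Running baselines were used for variance reduction by \citet{WL18} and \citet{I21}, and here they also cancel bias. We also borrow the small stabilizing log-barrier of \citet{BCL18}, the use of bonuses to cancel comparator-dependent errors \citep{LWL21}, and the self-bounding argument \citep{WL18,ZS21}.

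\section{Preliminaries}

An SSP has a set $\mathcal S$ of $S$ states, $A\ge2$ actions, an initial state $\sinit\in\mathcal S$, and a goal outside $\mathcal S$. Let $\mathcal S^+$ be $\mathcal S$ together with the goal. There are $N=SA$ pairs $j=(s,a)$, each with an unknown transition distribution $P_j$ on $\mathcal S^+$.

There are $K\ge2$ episodes. Before episode $k$, the adversary chooses $c_k\in[0,1]^N$, possibly using $P$ and the earlier episodes. The learner starts at $\sinit$ and pays $c_k(j)$ each time it plays $j$, until it reaches the goal. It then observes $c_k(j)$ for the pairs it played. Its total payment is $\mathrm{cost}_k$.

A stationary policy $\pi$ is proper if its expected time $T^\pi(s)$ to reach the goal is finite from every $s$. We assume that one exists, and write $J_k^\pi(s)$ for the expected cost of $\pi$ under $c_k$. Some proper deterministic policy $\pi^\star$ minimizes $\sum_kJ_k^\pi(s)$ among proper policies at all $s$ simultaneously. (For positive costs this is due to \citet{BT91}. In general, add $\epsilon$ to all costs and let $\epsilon\to0$.) Define
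\[
L^\star=\sum_{k=1}^KJ_k^{\pi^\star}(\sinit),\qquad \Reg_K=\sum_{k=1}^K\mathrm{cost}_k-L^\star .
\]
The learner is given integer bounds $D\ge\max_s\min_\pi T^\pi(s)$, $T_\star\ge T^{\pi^\star}(\sinit)$, and $\Tm\ge\max_sT^{\pi^\star}(s)$. Such knowledge is also used by \citet{CL21}. We may assume $D,T_\star\le\Tm$. Comparing $\pi^\star$ with the fastest policy gives $\sum_kJ_k^{\pi^\star}(s)\le DK$ for every $s$.

\paragraph{Notation.}
The confidence level is $\delta\in(0,1)$, and $\E_k$ is expectation given $c_k$ and all earlier episodes. The symbols $\lesssim$ and $C$ hide or denote universal constants, and $\otil$ also hides logarithms. The symbol $\poly$ denotes a fixed polynomial in $S,A,\Tm,\log(K/\delta)$, which may change from line to line. For a distribution $p$ and a function $\varphi$, we write $p\varphi$ for the mean of $\varphi$.

\section{Minimax and First-Order Regret via Telescoping Advantage Estimates}\label{sec:main}

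Section~\ref{sec:sur} reduces SSP to a finite-horizon surrogate and identifies the bound that the surrogate must satisfy. Section~\ref{sec:alg} derives the algorithm, and Section~\ref{sec:proof} proves its guarantee.

\subsection{From SSP to a Time-Weighted Surrogate}\label{sec:sur}

The learner follows its policy for at most $H$ steps and then calls the following procedure.

\begin{lemma}\label{lem:recover}
Let $F=2^{16}D^3N^2\lceil\log_2(4K/\delta)\rceil$. There is a procedure \textsc{Recover} that does not know $P$ and reaches the goal from any state. Its duration has mean at most $F$, and exceeds $F$ with probability at most $\delta/(4K)$.
\end{lemma}

For a sufficiently large universal constant $C_0$, set
\begin{gather*}
H=2\Tm\lceil\log_2(3FK)\rceil,\qquad Z=C_0(F+H),\qquad \Lambda=\ln(Z^{200}K^3/\delta),\\
\nu=N\Lambda^2,\qquad \lambda=\min\Bigl\{1/H,\ \sqrt{\nu/(DT_\star K)}\Bigr\}.
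\end{gather*}
The parameter $Z$ serves for crude estimates. Any universal constant in the proofs, multiplied by $r\ge1$ factors among $F,H,S,N,\Lambda$, is at most $Z^r$. Every fixed power of $Z$ is at most $\poly$.

A \emph{timed pair} is $i=(j,h)=(s,a,h)$ with $1\le h\le H$, where $s=\sinit$ if $h=1$. Policies may now depend on $h$. A trajectory $\tau=(j_1,j_2,\dots)$, with states $s_1,s_2,\dots$, stops at the goal or after $H$ transitions. Let $q^\pi(j,h)$ be the probability that $j_h=j$ under $\pi$ and $P$. Write $q_k=q^{\pi_k}$ for the learner's policy and $q^\star=q^{\pi^\star}$. For any occupancy measure $q$, put $q(j)=\sum_hq(j,h)$ and $q(s,h)=\sum_aq(s,a,h)$.

With $w_h=1+\lambda h\le2$, the surrogate loss of a cost vector $c$ is
\[
\ell[c](j,h)=w_hc(j)+3F\,\ind\{h=H\},\qquad \ell_k=\ell[c_k].
\]
Then $\ip{q_k}{\ell_k}=L_k+\lambda M_k+3FU_k$, where
\[
L_k=\sum_{j,h}q_k(j,h)c_k(j),\qquad M_k=\sum_{j,h}h\,q_k(j,h)c_k(j),\qquad U_k=\sum_jq_k(j,H).
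\]
Let $L,M,U$ be the sums over $k$, and let $M^\star$ be $M$ with $q^\star$ in place of $q_k$.

By Markov's inequality on blocks of $2\Tm$ steps, $\pi^\star$ reaches step $H$ with probability at most $1/(3FK)$. Writing $h=\sum_{t\le h}1$ shows that $M^\star$ is at most the mean of $\sum_t\sum_kJ_k^{\pi^\star}(s_t)$ along a trajectory of $\pi^\star$. Hence
\begin{equation}\label{eq:comp}
\sum_k\ip{q^\star}{\ell_k}\le L^\star+\lambda M^\star+1,\qquad M^\star\le\min\{DT_\star K,\ HL^\star\}.
\end{equation}
Our target is surrogate regret of order $\sqrt{\nu(M+Z^3U)}+\poly$. The terms $\lambda M$ and $FU$ will then absorb its dependence on the learner's behavior.

\subsection{Deriving the Algorithm}\label{sec:alg}

\paragraph{Confidence polytope.}
Only the first $H$ transitions of each episode are recorded. Let $P^{(n)}_j$ be the empirical distribution of the first $n$ recorded transitions from $j$. In episode $k$, let $[\underline P_j(s'),\overline P_j(s')]$ be the set of $r\in[0,2]$ such that
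\begin{equation}\label{eq:conf}
\Bigl|\sqrt r-\sqrt{P_j^{(n)}(s')}\Bigr|\le2\sqrt{\Lambda/n}
\end{equation}
for every $n\in\{1,2,4,\dots\}$ not exceeding the current count of $j$. Let $n_k(j)$ be the largest such $n$, or $1$ if there is none. Let $\mathcal P_k$ be the set of kernels with entries in these intervals. Episode $k$ is \emph{valid} if the true entries satisfy all these inequalities with half the radius.

For a vector $z=(z(i,s'))$, write $x(i)=\sum_{s'\in\mathcal S^+}z(i,s')$. Let $\Omega_k$ consist of all $z\ge0$ that satisfy the flow equations $x(\sinit,1)=1$ and $x(s,h+1)=\sum_jz(j,h,s)$ for $s\in\mathcal S$ and $h<H$, and whose \emph{slacks}
\[
z(j,h,s')-\underline P_j(s')x(j,h),\qquad \overline P_j(s')x(j,h)-z(j,h,s')
\]
are nonnegative. The learner selects $z_k\in\Omega_k$ and plays $\pi_k(a|s,h)=x_k(s,a,h)/x_k(s,h)$. Thus $x_k$ is the occupancy measure of $\pi_k$ under some step-dependent kernel $p_k$ with values in $\mathcal P_k$.

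\paragraph{Advantages.}
The usual analysis pays $\sum_k\ip{q_k-x_k}{\ell_k}$. This loses a factor $\sqrt S$, because $p_k$ may be optimistic in every coordinate. To avoid the term, let $Q^p(\cdot;\ell)$ and $V^p(\cdot;\ell)$ be the value functions of $\pi_k$ for a kernel $p$ and a loss $\ell$, with value zero at the goal and at step $H+1$. Put $\Adv^p(s,a,h;\ell)=Q^p(s,a,h;\ell)-V^p(s,h;\ell)$. Telescoping values along a trajectory of any policy $\pi$ gives
\begin{equation}\label{eq:pdl}
\ip{q_k-q^\pi}{\ell_k}=-\ip{q^\pi}{\Adv^P(\cdot;\ell_k)}.
\end{equation}
Also, $\ip{x_k}{\Adv^p(\cdot;\ell)}=0$ for all $p$ and $\ell$, since advantages have mean zero under $\pi_k$ at each state. So the regret of $x_k$ on the true advantages equals the surrogate regret, whatever $p_k$ is.

\paragraph{Estimator.}
An \emph{epoch} is a maximal run of episodes with the same intervals, the same $n_k$, and the same learning rate $\eta_k$, defined below. Fix any $\Ph\in\mathcal P_k$ throughout an epoch, and let $\qh_k$ be the occupancy measure of $\pi_k$ under $\Ph$. For pairs, timed pairs, and timed states, define
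\[
d_k(\cdot)=\qh_k(\cdot)+\gamma_k,\qquad \gamma_k=Z^{32}\sum_j\frac{x_k(j)}{n_k(j)}.
\]
We keep a baseline $m_k\in[0,1]^N$ with value function $u_k=V^{\Ph}(\cdot;\ell[m_k])$. After the episode, we compute
\begin{align}
\lh_k(j,h)&=\ell[m_k](j,h)+\frac1{d_k(j)}\sum_{t:\,j_t=j}\Bigl(w_h\bigl(c_k(j)-m_k(j)\bigr)+u_k(s_{t+1},h+1)-\Ph_ju_k(\cdot,h+1)\Bigr),\label{eq:est}\\
g_k&=\Adv^{\Ph}(\cdot;\lh_k),\qquad \Vh_k=V^{\Ph}(\cdot;\lh_k),\label{eq:g}\\
m_{k+1}(j)&=m_k(j)+\frac1{H^2}\sum_{t:\,j_t=j}t\,\bigl(c_k(j)-m_k(j)\bigr).\label{eq:base}
\end{align}
In \eqref{eq:est}, each visit to $j$ is used for all its timed copies. The leading bias of $g_k$ is the model error times $c_k-m_k$. By \eqref{eq:base}, the second factor is proportional to the expected increment of a bounded sequence. The first factor is small and changes slowly, so summation by parts makes the cumulative bias small.

\paragraph{Regularizer.}
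A log-barrier on timed pairs has range of order $NH$, which is too large. A log-barrier on $x(j)$ alone does not control the dependence of \eqref{eq:est} on $h$. We use
\[
\psi_k(z)=6\ln H\sum_j\ln\frac{H}{\sum_hx(j,h)^{1-1/\ln H}}+Z^{-4}\sum_\sigma\ln\frac2{\sigma(z)},
\]
where $\sigma$ ranges over the slacks, viewed as linear forms. A \emph{direction} $\dot z$ is a solution of the homogeneous flow equations, and $\dot x$ is its marginal. Define
\[
\|\dot z\|_k^2=\sum_{j,h}\frac{\dot x(j,h)^2}{x_k(j)x_k(j,h)}+Z^{-4}\sum_\sigma\frac{\sigma(\dot z)^2}{\sigma(z_k)^2},\qquad \|f\|_{k,*}=\max_{\|\dot z\|_k\le1}\ip{\dot x}f,
\]
where the maximum is over directions. We omit $k$ from the norms when it is clear.

\paragraph{Bonus and learning rate.}
A bonus covers the remaining estimation error. Let $\rho_k=1$ in the first episode of an epoch, and $\rho_k=\max_i|\ln(x_k(i)/x_{k-1}(i))|$ otherwise. Noise can be measured through either $\lh_k$ or $g_k$, and we use the cheaper option. Put
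\[
\alpha_k=\sum_{j,h}d_k(j)d_k(j,h)\lh_k(j,h)^2,\qquad \beta_k=\sum_id_k(i)|g_k(i)|,\qquad v_k=\min\{\alpha_k,H\beta_k^2\},
\]
and let $\mathcal E_k$ be the event $\alpha_k\le H\beta_k^2$. Each timed pair belongs to two \emph{groups}.
\begin{itemize}
\item The group $G$ of all timed copies of $j$ has $d_k(G)=d_k(j)$ and $X_k^G(i)=\lh_k(i)\ind\{\mathcal E_k\}$.
\item The singleton group $G=\{i\}$ has $d_k(G)=d_k(i)$ and $X_k^G(i)=g_k(i)\ind\{\mathcal E_k^c\}$.
\end{itemize}
For each group, with $\omega_0(G)=0$, set
\begin{gather*}
y_k(G)=\sum_{i\in G}\frac{d_k(i)}{d_k(G)}X_k^G(i)^2,\qquad Y_k(G)=1+\sum_{l\le k}y_l(G),\\
\omega_k(G)=\max_{l\le k}\frac1{d_l(G)},\qquad \Gamma_k(G)=\sqrt{\Lambda Y_k(G)}+Z^{43}\omega_k(G).
\end{gather*}
FTRL receives $f_k=g_k-b_k$, where
\begin{equation}\label{eq:bonus}
b_k(i)=\frac{\rho_k}{Z^{10}d_k(i)}+\sum_{G\ni i}b_k^G(i),\qquad b_k^G(i)=\frac{\Lambda X_k^G(i)^2}{\Gamma_k(G)}+4\bigl(\Gamma_k(G)-\Gamma_{k-1}(G)\bigr).
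\end{equation}
Finally, $\eta_k$ is the largest integer power of two not exceeding $\sqrt{\nu/\Sigma_{k-1}}$, where
\[
\Sigma_k=Z^{110}+\sum_{l\le k}\bigl(\|f_l\|_*^2+Z^{-5}\|f_l\|_*\bigr).
\]
Algorithm~\ref{alg} collects these steps. If $\Omega_k$ ever has no point with positive slacks, the learner uses the uniform policy as $\pi_k$ from then on. This cannot happen in a valid episode.

\begin{algorithm}[ht]
\caption{FTRL with Telescoping Advantage Estimates}\label{alg}
\DontPrintSemicolon
\KwIn{$K,\delta,D,T_\star,\Tm$. Initialize $m_1=0$.}
\For{$k=1,\dots,K$}{
Update $\Omega_k$ and $\eta_k$; if a new epoch starts, choose $\Ph\in\mathcal P_k$\;
Compute $z_k=\arg\min_{z\in\Omega_k}\{\ip{x}{\sum_{l<k}f_l}+\psi_k(z)/\eta_k\}$ and its policy $\pi_k$\;
Follow $\pi_k$ for at most $H$ steps; call \textsc{Recover} if the goal has not been reached\;
Compute $g_k$, $m_{k+1}$, and $b_k$ by \eqref{eq:est}--\eqref{eq:bonus}, and set $f_k=g_k-b_k$\;
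}
\end{algorithm}

\begin{theorem}\label{thm:main}
Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg_K\lesssim\Lambda\sqrt{SA\min\{DT_\star K,\ HL^\star\}}+\poly .
\]
\end{theorem}

Here $\Lambda$ and $H/\Tm$ are logarithmic. The first branch matches the $\Omega(\sqrt{SADT_\star K})$ lower bound of \citet{CLW21}. The second is also tight in general. Loop-free MDPs with horizon $\Tm$ and $S$ states in total force regret $\Omega(\Tm\sqrt{SAK'})$ over $K'$ episodes, for large $K'$ \citep{DMKV21}. Following these episodes by zero costs keeps $L^\star\le\Tm K'$. Each episode of the algorithm requires one convex program with $\mathcal O(S^2AH)$ variables, which we assume is solved exactly.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\Upsilon_k=v_k+\|g_k\|_*^2+Z^{-5}\|g_k\|_*$. The next two lemmas are proved in Appendix~\ref{app:main}.

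\begin{lemma}\label{lem:sur}
With probability at least $1-\delta/(2K)$, all episodes are valid, $\sum_k\gamma_k\le Z^{38}$, and every policy $\pi$ satisfies
\[
\sum_k\ip{q_k-q^\pi}{\ell_k}\lesssim\sqrt{\nu\sum_k\E_k\Upsilon_k}+\poly .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Let $M'_k=\sum_{j,h}h\,q_k(j,h)m_k(j)$ and $B_k=M_k+M_k'+Z^3U_k$. In a valid episode, $\E_k\Upsilon_k\lesssim B_k+\poly\cdot\gamma_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event that Lemma~\ref{lem:sur} holds, that no call to \textsc{Recover} exceeds $F$ steps, and that the concentration bounds used below (Lemma~\ref{lem:conc}) hold. Its probability is at least $1-\delta$.

Summing \eqref{eq:base} over pairs and episodes gives $\sum_k\sum_tt\,m_k(j_t)\le\sum_k\sum_tt\,c_k(j_t)$, because $m_1=0\le m_{K+1}$. Applying Lemma~\ref{lem:conc}(a) to both sides yields $\sum_kM'_k\le4M+\poly$. Now combine Lemmas~\ref{lem:sur} and~\ref{lem:var} with \eqref{eq:comp}. Since $C\sqrt{\nu Z^3U}\le FU+\poly$,
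\begin{equation}\label{eq:master}
L+\lambda M+2FU\le L^\star+\lambda M^\star+C\sqrt{\nu M}+\poly .
\end{equation}

The cost of the first $H$ steps has conditional mean $L_k$, and its square is at most $2\sum_tt\,c_k(j_t)$. By Lemma~\ref{lem:conc}, these costs sum to at most $L+C\sqrt{\Lambda M}+\poly$, and \textsc{Recover} is called at most $2U+\Lambda$ times. Therefore
\begin{equation}\label{eq:master2}
\Reg_K\le\lambda M^\star-\lambda M+C\sqrt{\nu M}+\poly .
\end{equation}
By \eqref{eq:comp} and the choice of $\lambda$, we have $\lambda M^\star\le\sqrt{\nu M^\star}$, which is within both branches of the bound.

For the first branch, $C\sqrt{\nu M}-\lambda M\lesssim\nu/\lambda\le\sqrt{\nu DT_\star K}+\nu H$. For the second, insert $M\le HL$ and $\lambda M^\star\le L^\star$ into \eqref{eq:master}. This gives $L\le2L^\star+C\sqrt{\nu HL}+\poly$, so $L\le4L^\star+\poly$. Hence $\sqrt{\nu M}\le2\sqrt{\nu HL^\star}+\poly$ in \eqref{eq:master2}.
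\end{proof}

\section{Polylogarithmic Regret in the Stochastic Environment}\label{sec:stoch}

Now let the cost vectors be i.i.d.\ with mean $\bar c$. In this section, $\pi^\star$ is an optimal proper policy for $\bar c$, $J^\star$ is its value function, and $\Tm$ bounds its expected hitting times. The gaps are $\Delta(s,a)=\bar c(s,a)+P_{(s,a)}J^\star-J^\star(s)$.

\begin{theorem}\label{thm:stoch}
If $\Delta_{\min}=\min_s\min_{a\ne\pi^\star(s)}\Delta(s,a)>0$, then Algorithm~\ref{alg} satisfies
\[
\E\sum_{k=1}^K\mathrm{cost}_k-KJ^\star(\sinit)\le\frac{\poly}{\Delta_{\min}}.
\]
\end{theorem}

Let $\dev_k=\sum_{s,h}\sum_{a\ne\pi^\star(s)}q_k(s,a,h)$ be the expected number of suboptimal actions. The following lemma, proved in Appendix~\ref{app:stoch}, takes the place of Lemma~\ref{lem:var}.

\begin{lemma}\label{lem:self}
In a valid episode, $\E_k\Upsilon_k\le\poly\cdot(\dev_k+\gamma_k)$.
\end{lemma}

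\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Put $r_k=\sum_jq_k(j)\bar c(j)+FU_k-J^\star(\sinit)$, $\mathsf R=\E\sum_kr_k$, and $\mathsf D=\E\sum_k\dev_k$. By Lemma~\ref{lem:recover}, it suffices to bound $\mathsf R$. Telescoping $J^\star$ along a trajectory and using $J^\star\le D\le F$ gives $r_k\ge\sum_jq_k(j)\Delta(j)$. Thus $\mathsf R\ge\Delta_{\min}\mathsf D$.

Couple $\pi_k$ and $\pi^\star$ until the first suboptimal action, which occurs with probability at most $\dev_k$. Time-weighted costs lie in $[0,H^2]$, so $M^\star-M\le H^2\sum_k\dev_k$. Since $c_k$ is independent of $q_k$, the first inequality of \eqref{eq:comp}, applied to the present $\pi^\star$, gives
\[
\mathsf R\le\E\sum_k\ip{q_k-q^\star}{\ell_k}+\lambda H^2\mathsf D+1 .
\]
By Lemmas~\ref{lem:sur} and~\ref{lem:self} and Jensen's inequality, the first term is at most $\poly\cdot(\sqrt{\mathsf D}+1)$. The failure event contributes at most $Z$ to it. The second term is at most $\poly\cdot\sqrt{\mathsf D}$, because $\lambda\le\sqrt{\nu/K}$ and $\mathsf D\le HK$. Hence $\mathsf R\le\poly\cdot(\sqrt{\mathsf R/\Delta_{\min}}+1)$. Solving for $\mathsf R$ and using $\Delta_{\min}\le D+1$ completes the proof.
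\end{proof}

\section{Conclusion}

For large $K$, adversarial SSP with bandit feedback has minimax regret $\widetilde\Theta(\sqrt{SADT_\star K})$ whether or not the transitions are known. One algorithm attains this rate with high probability, together with a first-order bound and polylogarithmic stochastic regret. It remains open to reduce the additive polynomial and to obtain a sharp dependence on the individual gaps. Unlike the bandit result of \citet{Z26a}, our leading term also retains logarithmic factors.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system and has not been independently verified.

\appendix

\section{Omitted Details in Section~\ref{sec:main}}\label{app:main}

\subsection{Recovery and Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
We use the argument of \citet{KS02}. The procedure repeats the following attempt, with fresh data each time. Let $n=640D^2N$. A pair is \emph{settled} once it has been played $n$ times, and its model is the empirical distribution of those transitions. An attempt has $32Nn$ phases of at most $2D$ steps. A phase \emph{succeeds}, and ends, when the goal is reached or an unsettled pair is played. Each phase uses a policy that maximizes the success probability in the model.

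By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S^+$, with probability at least $3/4$ all models are within $1/(16D)$ of the truth in total variation. While the settled models are this accurate, true and model success probabilities differ by at most $1/8$. The fastest policy succeeds with probability at least $1/2$, so the chosen policy succeeds with probability at least $1/4$.

There are at most $Nn+1$ successes. The expected number of phases begun with accurate models is therefore at most $8Nn$. By Markov's inequality, an attempt reaches the goal with probability at least $1/2$. Its length is at most $2^{16}D^3N^2$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_k$ be determined at the end of episode $k$. Each statement holds with probability at least $1-2\Lambda e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] If $0\le X_k\le r$, then $\sum_kX_k\le2\sum_k\E_kX_k+r\Lambda$ and $\sum_k\E_kX_k\le2\sum_kX_k+2r\Lambda$.
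\item[(b)] Suppose $|X_k|\le r_k$, where $r_k\in[1,e^\Lambda/K]$ is determined before episode $k$. Let $r=\max_kr_k$. For all $0<\theta\le1/(2r)$,
\[
\sum_k(X_k-\E_kX_k)\le\theta\sum_kX_k^2+2\Lambda/\theta .
\]
In particular, the left side is $\lesssim\sqrt{\Lambda\sum_kX_k^2}+r\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and apply Markov's inequality to the resulting exponential supermartingales. For (b), $e^{y-y^2}\le1+y$ holds for $|y|\le1/2$. For fixed $\theta$, this gives the bound with $\Lambda/\theta$ for the variables $X_k\ind\{\theta r_k\le1/2\}$. Take a union bound over the powers of two in $[e^{-\Lambda}/2,1/2]$ and round $\theta$ down. For $\theta<e^{-\Lambda}$ the claim is trivial.
\end{proof}

The Bernoulli divergence satisfies $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound, each inequality in the definition of validity fails with probability at most $2e^{-\Lambda}$. Validity is determined before the episode, so we set variables to zero in invalid episodes when applying Lemma~\ref{lem:conc}. All events used in this appendix then hold together with probability at least $1-Z^5e^{-\Lambda}\ge1-\delta/(2K)$. From here on episodes are valid, and we often drop the index $k$.

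\subsection{Comparing Kernels}

Call a step-dependent kernel \emph{admissible} if it lies in $\mathcal P_k$ at every step. By \eqref{eq:conf}, two admissible rows at $j$ satisfy
\begin{equation}\label{eq:rowH}
\bigl\|\sqrt{p_j}-\sqrt{p'_j}\bigr\|_2^2\le16(S+1)\Lambda/n(j).
\end{equation}
Total variation is at most $\|\sqrt p-\sqrt{p'}\|_2$, and $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. So for $\varphi:\mathcal S^+\to[0,r]$,
\begin{equation}\label{eq:row}
|(P_j-\Ph_j)\varphi|\le rZ/\sqrt{n(j)},\qquad P_j\varphi\le2\Ph_j\varphi+rZ^2/n(j).
\end{equation}
Let $\mu^p$ be the law of the trajectory under $\pi_k$ and $p$, with expectation $\E^p$. Write $\muh$ and $\Eh$ when $p=\Ph$. Set $\xi=Z^{-14}$.

\begin{lemma}\label{lem:hell}
For admissible $p$ and any function $\varphi$ of the trajectory with values in $[0,Z]$,
\begin{equation}\label{eq:hell}
\sum_\tau|\mu^p(\tau)-\muh(\tau)|\,\varphi(\tau)\le3\xi\sqrt{\gamma(\Eh\varphi+\gamma)}.
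\end{equation}
Consequently, $\E^p\varphi+\gamma$ is within a factor two of $\Eh\varphi+\gamma$. In particular, $q+\gamma$ and $x+\gamma$ are within a factor two of $d$, and $d(j)/n(j)\le4\gamma$. Moreover, $\sum_k\gamma_k\le Z^{38}$ on the event of Lemma~\ref{lem:conc}(a).
\end{lemma}

\begin{proof}
Let $\chi(\tau)=\sum_t1/n(j_t)\le H$, so that $\gamma=Z^{32}\E^{p_k}\chi$. For admissible $p,p'$, consider the laws that use $p$ for the first $h$ transitions and $p'$ afterwards. Consecutive laws differ in one transition, whose starting pair is distributed as under $p$. By \eqref{eq:rowH}, the triangle inequality, and Cauchy--Schwarz,
\begin{equation}\label{eq:hyb}
\bigl\|\sqrt{\mu^p}-\sqrt{\mu^{p'}}\bigr\|_2^2\le16H(S+1)\Lambda\,\E^p\chi .
\end{equation}
Comparing both $p$ and $\Ph$ with $p_k$ shows that $e=\sqrt{\mu^p}-\sqrt{\muh}$ has $\|e\|_2^2\le Z^3\E^{p_k}\chi=\xi^2\gamma/Z$. Since $|\mu^p-\muh|\le2|e|\sqrt{\muh}+e^2$, the left side of \eqref{eq:hell} is at most $2\xi\sqrt{\gamma\Eh\varphi}+\xi^2\gamma$. This proves \eqref{eq:hell}. The bound on $d(j)/n(j)$ uses $x(j)/n(j)\le\gamma$.

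Next, \eqref{eq:hyb} with $p=P$ gives $\E^{p_k}\chi\le(2+32H^2(S+1)\Lambda)\E^P\chi\le Z^4\E_k\chi$. A pair $j$ is recorded at most $2n+H$ times during the episodes with $n_k(j)=n$. So the realized values of $\chi$ sum to at most $2N(1+\log_2(KH)+H)$. Lemma~\ref{lem:conc}(a) now gives $\sum_k\E_k\chi\le Z^2$.
\end{proof}

\subsection{Size of the Estimates and Proof of Lemma~\ref{lem:var}}

We first collect crude bounds. The definitions give $1/K\le\gamma\le d(i)\le d(j)\le Z^{33}$ for $i=(j,h)$, and $0\le u\le2H+3F$. Together with $q(j)\le2d(j)$, this yields
\begin{equation}\label{eq:crude1}
d(j)|\lh(j,h)|\le Z^{34},\qquad \E_k|\lh(i)|\le Z,\qquad \E_k|\Vh(s,h)|\le Z^2,\qquad \E_k|Q^{\Ph}(i;\lh)|\le Z^2 .
\end{equation}
Let $\kappa=\sum_id(i)|\lh(i)|$. The conditional probability $\qh(i'|s,h)$ of visiting $i'$ from $(s,h)$ satisfies $d(s,h)\qh(i'|s,h)\le d(i')$, and the same holds when starting from a timed pair. Hence
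\begin{equation}\label{eq:crude2}
d(s,h)|\Vh(s,h)|\le\kappa,\qquad d(i)|g(i)|\le2\kappa\le Z^{36}.
\end{equation}
A direction of norm at most one has $|\sigma(\dot z)|\le Z^2\sigma(z_k)$ for every slack. The two slacks of $(j,h,s')$ sum to $\mathrm{wid}_j(s')x(j,h)$, where $\mathrm{wid}=\overline P-\underline P>0$. Thus $|\dot x(i)|\le Z^2x(i)$, and
\begin{equation}\label{eq:crude3}
\|f\|_*\le Z^2\ip x{|f|}\ \text{ for every }f,\qquad \|g\|_*\le2Z^2\beta\le Z^4\kappa .
\end{equation}

For $i=(j,h)$, define $\zeta(i)=d(i)\sum_{s'\in\mathcal S}\mathrm{wid}_j(s')|\Vh(s',h+1)|$, which vanishes for $h=H$. With $\epsilon=4\sqrt{\Lambda/n(j)}$, we have
\[
\mathrm{wid}_j(s')\le2\epsilon\sqrt{\Ph_j(s')}+\epsilon^2,\qquad d(i)\epsilon^2\le64\Lambda\gamma,\qquad d(i)\Ph_j(s')\le d(s',h+1).
\]
So $d(i)\,\mathrm{wid}_j(s')\le Z\sqrt{\gamma\,d(s',h+1)}$. By \eqref{eq:crude1}, \eqref{eq:crude2}, and Cauchy--Schwarz,
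\begin{equation}\label{eq:zeta}
\zeta(i)\le Z^{38},\qquad \E_k\zeta(i)^2\le Z^2\gamma S\sum_{s'}\E_k\bigl[d(s',h+1)\Vh(s',h+1)^2\bigr]\le Z^{42}\gamma .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
For any direction, the flow equations give
\[
\ip{\dot x}g=\ip{\dot x}{\lh}-\sum_{j,h,s'}\bigl(\dot z(j,h,s')-\Ph_j(s')\dot x(j,h)\bigr)\Vh(s',h+1).
\]
The expression in parentheses is a convex combination of one slack of $\dot z$ and the negative of the other. If $\|\dot z\|\le1$, its magnitude is at most $Z^2\mathrm{wid}_j(s')x(j,h)$. Applying Cauchy--Schwarz to $\ip{\dot x}{\lh}$ and using $x\le2d$, we obtain
\[
\|g\|_*\le2\sqrt\alpha+2Z^2\sum_i\zeta(i).
\]
By \eqref{eq:crude3}, \eqref{eq:zeta}, and $v\le\alpha$, it remains to prove $\E_k\alpha\lesssim B+\poly\cdot\gamma$ and $\E_k\kappa\le ZB+\poly\cdot\gamma$.

Let $R(\tau)=\sum_t\ell[m](j_t,t)\le Z$. Numbers $y_t\in[0,1]$ satisfy $(\sum_ty_t)^2\le2\sum_tt\,y_t$. Hence $\E^PR\lesssim B$ and $\E^PR^2\lesssim B$. Lemma~\ref{lem:hell}, applied to $R$ and $R^2/Z$, gives
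\begin{equation}\label{eq:R}
\Eh R\lesssim B+\gamma,\qquad \Eh R^2\lesssim B+Z\gamma .
\end{equation}

By \eqref{eq:crude1}, $\E_k\alpha\le\sum_{j,h}d(j)\qh(j,h)\E_k\lh(j,h)^2+\poly\cdot\gamma$. Let $I_j$ be the number of visits to $j$, and write $u_h=u(\cdot,h)$. Then $\lh(j,h)$ is the sum of five terms:
\[
w_hm(j)+3F\ind\{h=H\}+\frac{I_jw_h(c-m)(j)}{d(j)}+\frac{I_j(P_j-\Ph_j)u_{h+1}}{d(j)}+\frac{\sum_{t:j_t=j}\bigl(u_{h+1}(s_{t+1})-P_ju_{h+1}\bigr)}{d(j)} .
\]
We bound their contributions to the weighted second moment in order.
\begin{enumerate}
\item The first contributes at most $4\sum_jd(j)\qh(j)m(j)^2\le4\Eh R^2+4H\gamma$.
\item The second contributes at most $9F^2(H\sum_j\qh(j,H)+\gamma)\le Z^3(U_k+\gamma)$.
\item The third contributes at most $4\E_k(\sum_t|c-m|(j_t))^2\le8B$.
\item By \eqref{eq:row} and $\E_kI_j^2\le Hq(j)$, the fourth contributes at most $HZ^4\sum_jq(j)/n(j)\le\poly\cdot\gamma$.
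\item The last numerator is a martingale sum with second moment $q(j)\Var_{P_j}(u_{h+1})$. Apply \eqref{eq:row} to $(u_{h+1}-\Ph_ju_{h+1})^2$. The contribution is then at most $4\sum_{j,h}\qh(j,h)\Var_{\Ph_j}(u_{h+1})+\poly\cdot\gamma$. By the law of total variance, this sum is at most $\Eh R^2$.
\end{enumerate}
With \eqref{eq:R}, this proves the bound on $\E_k\alpha$.

Finally, \eqref{eq:est} and \eqref{eq:crude1} give
\[
\E_k\kappa\le\Eh R+2\sum_jq(j)|c-m|(j)+2\sum_{j,h}\qh(j,h)(P_j+\Ph_j)u_{h+1}+\poly\cdot\gamma .
\]
By \eqref{eq:row} and $\sum_j\qh(j,h)\Ph_ju_{h+1}\le\Eh R$, this is at most $(1+6H)\Eh R+2B+\poly\cdot\gamma$. Now use \eqref{eq:R}.
\end{proof}

\subsection{The Bias Telescopes}

\begin{lemma}\label{lem:bias}
There are matrices $W_k=(W_k(i,j))$, determined before episode $k$, such that for every timed pair $i$ and every pair $j$:
\begin{enumerate}
\item[(a)] $\E_k[g_k-W_k(m_{k+1}-m_k)](i)\le\Adv^P(i;\ell_k)+3Z^2\gamma_k/d_k(i)$.
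\item[(b)] $d_k(i)|W_k(i,j)|\le48H^2\xi\sqrt{\gamma_k/d_k(j)}$.
\item[(c)] If $k-1$ and $k$ lie in one epoch and $12H\rho_k\le1$, then $d_k(i)\sum_j|W_k(i,j)-W_{k-1}(i,j)|\le Z^{-10}\rho_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon(j,h)=w_h(c-m)(j)+(P_j-\Ph_j)u_{h+1}$. Then $\E_k\lh(j,h)=\ell[m](j,h)+\frac{q(j)}{d(j)}\varepsilon(j,h)$. Under $P$, the loss $\ell_k-\varepsilon$ has the same value functions as $\ell[m]$ has under $\Ph$. Therefore
\[
\mathrm{bias}(i):=\E_kg(i)-\Adv^P(i;\ell_k)=\Adv^{\Ph}\bigl(i;\tfrac qd\,\varepsilon\bigr)-\Adv^P(i;\varepsilon).
\]
Since $|\varepsilon|\le2+2H+3F$, we have $|\mathrm{bias}(i)|\le Z^2$.

Fix $i=(s,a,h)$. Let $\mu^h$ be the trajectory law that uses $\Ph$ before step $h$ and $P$ from step $h$ on. Put
\[
\phi(\tau)=\ind\{j_h=(s,a)\}-\pi(a|s,h)\ind\{s_h=s\}.
\]
This has mean zero given the trajectory up to $s_h$. Hence, for any loss $\ell$, the mean of $\phi(\tau)\sum_t\ell(j_t,t)$ is $\qh(i)\Adv^{\Ph}(i;\ell)$ under $\muh$ and $\qh(i)\Adv^P(i;\ell)$ under $\mu^h$. Define
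\[
\Theta_j(\tau)=\bigl(\muh(\tau)-\mu^h(\tau)\bigr)+\frac{\muh(\tau)}{d(j)}\sum_{\tau'}\bigl(\mu^P(\tau')-\muh(\tau')\bigr)I_j(\tau').
\]
Let $\overline\Theta_j$ be the same expression with absolute values around both differences. By \eqref{eq:hell},
\begin{equation}\label{eq:Theta}
\sum_\tau\overline\Theta_j(\tau)I_j(\tau)\le6\xi\sqrt{\gamma\,d(j)}.
\end{equation}
Writing $q(j)=d(j)+(q(j)-\qh(j))-\gamma$ gives
\[
\qh(i)\,\mathrm{bias}(i)=\sum_j\sum_\tau\Bigl(\Theta_j(\tau)-\frac{\gamma\,\muh(\tau)}{d(j)}\Bigr)\phi(\tau)\sum_{t:j_t=j}\varepsilon(j,t).
\]
The terms with $\gamma\muh/d(j)$ contribute at most $Z^2\gamma$. In the terms with $\Theta_j$, the part $(P_j-\Ph_j)u_{t+1}$ of $\varepsilon$ contributes at most $\sum_j6\xi Z^2\sqrt{\gamma d(j)/n(j)}\le\gamma$, by \eqref{eq:row} and \eqref{eq:Theta}. What remains is $\sum_je(i,j)(c-m)(j)$, where
\[
e(i,j)=\sum_\tau\Theta_j(\tau)\phi(\tau)\sum_{t:j_t=j}w_t .
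\]
Let $\bar q(j)=\sum_tt\,q(j,t)$, so that $\bar q(j)+\gamma\ge d(j)/2$, and define
\[
W(i,j)=\frac{H^2e(i,j)}{d(i)(\bar q(j)+\gamma)}.
\]
By \eqref{eq:base}, $\E_k[m_{k+1}(j)-m_k(j)]=H^{-2}\bar q(j)(c-m)(j)$. So the remaining sum differs from $d(i)\E_k[W(m_{k+1}-m_k)](i)$ by at most $\sum_j|e(i,j)|\gamma/(\bar q(j)+\gamma)\le\gamma$. Adding $\gamma\,\mathrm{bias}(i)\le Z^2\gamma$ and dividing by $d(i)$ proves (a).

For (b) and (c), factor each trajectory probability into its transition probabilities and the product $\pi(\tau)$ of its action probabilities. Expand $W(i,j)$ over $\tau$, $\tau'$, and the two parts of $\phi$, keeping each difference in $\Theta_j$ intact. Each term is a coefficient that is constant in the epoch, multiplied by some of the factors
\[
\pi(\tau),\quad\pi(\tau'),\quad\pi(a|s,h),\quad d(i)^{-1},\quad d(j)^{-1},\quad(\bar q(j)+\gamma)^{-1}.
\]
By \eqref{eq:Theta}, the absolute values of the terms sum to at most $48H^2\xi\sqrt{\gamma/d(j)}/d(i)$. This proves (b).

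Between episodes $k-1$ and $k$, $\ln\gamma$ changes by at most $\rho_k$, and the logarithm of an action probability by at most $2\rho_k$. The logarithm of each of the six factors therefore changes by at most $2H\rho_k$. So each term changes by at most $24H\rho_k$ times its absolute value in episode $k$. Summing gives (c), since $24\cdot48NH^3\xi\le Z^{-10}$.
\end{proof}

\subsection{Cost of the Bonus and Stability of FTRL}

\begin{lemma}\label{lem:cost}
If $\rho_k\le1$, then $\ip{x_k}{b_k}\le Z^{45}$, $\|f_k\|_*\le Z^{48}$, and $\|f_k\|_\infty\le\poly\cdot K$. Moreover,
\[
\mathsf C:=\sum_k\ip{x_k}{b_k}\le Z^{-8}\sum_k\rho_k+20\sqrt{\nu\sum_kv_k}+\poly .
\]
\end{lemma}

\begin{proof}
Since $x\le2d$, the first term of \eqref{eq:bonus} costs at most $Z^{-8}\rho_k$. Fix a group and omit it from the notation. As $\sqrt{Y_k}-\sqrt{Y_{k-1}}\le y_k/\sqrt{Y_k}$,
\[
\sum_{i\in G}x_k(i)b_k^G(i)\le10\sqrt\Lambda\,\frac{d_ky_k}{\sqrt{Y_k}}+8Z^{43}d_k(\omega_k-\omega_{k-1}).
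\]
By \eqref{eq:crude1} and \eqref{eq:crude2}, $d_k|X_k^G(i)|\le Z^{36}$. The right side is thus at most $9Z^{43}$. There are at most $2NH$ groups, so the single-episode bounds follow from \eqref{eq:crude3} and $d_k\ge1/K$.

Summing over episodes, $\sum_kd_k(\omega_k-\omega_{k-1})\le1+\ln(\omega_K/\omega_1)\le\Lambda$ and $\sum_ky_k/Y_k\le\ln Y_K\le\Lambda$. By Cauchy--Schwarz, the group costs at most $10\Lambda\sqrt{\sum_kd_k^2y_k}+\poly$ in total. Over the $N$ groups of the first kind, $d_k^2y_k$ sums to $\alpha_k\ind\{\mathcal E_k\}\le v_k$. Over the at most $NH$ singletons, it sums to at most $\beta_k^2\ind\{\mathcal E_k^c\}\le v_k/H$. Applying Cauchy--Schwarz to each kind finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ftrl}
Within an epoch, $\rho_{k+1}\le Z^{-2}$. Moreover, $Z^{-8}\sum_k\rho_k\lesssim\sqrt{\nu\Sigma_K}$, and every policy $\pi$ satisfies
\[
\sum_k\ip{x_k-q^\pi}{f_k}\lesssim\sqrt{\nu\Sigma_K}+\poly .
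\]
\end{lemma}

\begin{proof}
\emph{An interior point.} Let $\epsilon=1/(2KH)$ and $\epsilon'=\epsilon/(S+1)$. Validity implies $\underline P\le(1-\epsilon)P$ and $\overline P\ge P+2\epsilon$. So the kernel $(1-\epsilon)P+\epsilon'$ is at distance at least $\epsilon'$ from all interval endpoints. Let $z^\circ$ be its occupancy measure under the uniform policy. Then $x^\circ(j,h)\ge(\epsilon')^{h-1}/A$, and all slacks are at least $(\epsilon')^H/A$. In particular, $z_k$ exists and has positive slacks.

\emph{Curvature.} Let $r=1-1/\ln H\ge1/2$. For a positive vector $y$ with at most $H$ entries, $\sum_hy_h^r\le e\|y\|_1^r$ and $y_h^{r-1}\ge\|y\|_1^{r-1}$. Hence
\[
\nabla^2\Bigl(-\ln\sum_hy_h^r\Bigr)\succeq\frac{r(1-r)\operatorname{diag}(y_h^{r-2})}{\sum_hy_h^r}\succeq\frac1{2e\ln H}\operatorname{diag}\Bigl(\frac1{\|y\|_1y_h}\Bigr).
\]
If $\|z-z_k\|_k\le Z^{-2}/2$, every slack and every $x(i)$ is between $1/2$ and $3/2$ times its value at $z_k$. The Hessian of $\psi_k$ at such a point therefore dominates $\frac49\|\cdot\|_k^2$.

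\emph{One step.} Let $\Phi_k$ be the objective minimized by $z_k$, and let $z_k^+$ minimize $\Phi_k(z)+\ip x{f_k}$. Assume inductively that $\rho_k\le1$. Lemma~\ref{lem:cost} and $\eta_k\le Z^{-53}$ give $\eta_k\|f_k\|_*\le Z^{-5}$. Moving from $z_k$ in any direction of norm $\varrho=8\eta_k\|f_k\|_*$ increases the new objective by at least $2\varrho^2/(9\eta_k)-\varrho\|f_k\|_*$. This is positive unless $\|f_k\|_*=0$, in which case $z_k^+=z_k$. By convexity,
\[
\|z_k^+-z_k\|_k\le8\eta_k\|f_k\|_* .
\]
Within an epoch $z_{k+1}=z_k^+$, so $\rho_{k+1}\le Z^3\eta_k\|f_k\|_*\le Z^{-2}$. This closes the induction.

Each increment of $\Sigma_k$ is at most $\Sigma_0$. Hence $\sum_k\eta_k(\Sigma_k-\Sigma_{k-1})\le3\sqrt{\nu\Sigma_K}$, and $\eta_k$ changes $\mathcal O(\log K)$ times. The intervals change $\mathcal O(N\log(KH))$ times, so there are at most $Z^2$ epochs. The bound on $\sum_k\rho_k$ follows.

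\emph{Regret.} The domains shrink, $\psi_k$ is nonnegative and nondecreasing in $k$, and $\eta_k$ is nonincreasing. Thus
\[
\min\Phi_{k+1}\ge\Phi_k(z_k^+)+\ip{x_k^+}{f_k}\ge\min\Phi_k+\ip{x_k}{f_k}-8\eta_k\|f_k\|_*^2 .
\]
Sum these inequalities, using only the second one for $k=K$. For every $z\in\Omega_K$,
\[
\sum_k\ip{x_k-x}{f_k}\le\psi_K(z)/\eta_K+24\sqrt{\nu\Sigma_K}.
\]
Take $z=(1-K^{-2})z^\pi+K^{-2}z^\circ$, where $z^\pi\in\Omega_K$ is the occupancy measure of $\pi$ under $P$. The lower bound on $x^\circ(j,2)$ shows that the first part of $\psi_K(z)$ is at most $6\nu$. The lower bound on the slacks shows that the second part is at most $\nu$. Replacing $x$ by $q^\pi$ costs at most $2HK^{-2}\sum_k\|f_k\|_\infty\le\poly$. Finally, $\nu/\eta_K\le2\sqrt{\nu\Sigma_K}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sur}}

\begin{proof}
We first show that the bonus covers the estimation error of every comparator. For $i=(j,h)$, define
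\[
X'_k(i)=(\Ph_j-P_j)\Vh_k(\cdot,h+1)\ind\{\mathcal E_k\}-[W_k(m_{k+1}-m_k)](i),\qquad X''_k=-\Vh_k(\sinit,1)\ind\{\mathcal E_k\}.
\]
Telescoping $\Vh_k$ along a trajectory of any policy $\pi$ gives
\[
\ip{q^\pi}{g_k-W_k(m_{k+1}-m_k)}=\sum_iq^\pi(i)\Bigl(X'_k(i)+\sum_{G\ni i}X_k^G(i)\Bigr)+X''_k .
\]
This holds for all $\pi$ and all trajectories, so it also holds with $\E_k$ applied to each random term. Write $\mathcal M(X)=\sum_k(X_k-\E_kX_k)$. By Lemma~\ref{lem:bias}(a),
\[
\sum_k\ip{q^\pi}{g_k-\Adv^P(\cdot;\ell_k)}\le\sum_iq^\pi(i)\,\mathrm{err}(i)+\mathcal M(X''),
\]
where
\[
\mathrm{err}(i)=\sum_k[W_k(m_{k+1}-m_k)](i)+\sum_k\frac{3Z^2\gamma_k}{d_k(i)}+\mathcal M(X'(i))+\sum_{G\ni i}\mathcal M(X^G(i)).
\]
We claim that $\mathrm{err}(i)\le\sum_kb_k(i)$. Let $\omega=\max_k1/d_k(i)$.

For the first term, summation by parts over an epoch $[k_1,k_2]$ gives
\[
\sum_{k=k_1}^{k_2}W_k(m_{k+1}-m_k)=W_{k_1}(m_{k_2+1}-m_{k_1})+\sum_{k=k_1+1}^{k_2}(W_k-W_{k-1})(m_{k_2+1}-m_k).
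\]
The baselines lie in $[0,1]^N$. By Lemma~\ref{lem:bias}(b,c) and Lemma~\ref{lem:ftrl}, the first term is at most $\sum_k\rho_k/(Z^{10}d_k(i))$. By Lemma~\ref{lem:hell}, the second term is at most $3Z^{40}\omega$.

For the third term, the baseline of a pair $j'$ changes with probability at most $q_k(j')\le2d_k(j')$. So Lemma~\ref{lem:bias}(b) and \eqref{eq:zeta} give
\[
d_k(i)|X'_k(i)|\le2Z^{38},\qquad \E_k\bigl(d_k(i)X'_k(i)\bigr)^2\le4Z^{42}\gamma_k .
\]
Lemma~\ref{lem:conc}(a) yields $\sum_k(d_k(i)X'_k(i))^2\lesssim Z^{80}$. Lemma~\ref{lem:conc}(b) then yields $\mathcal M(X'(i))\le Z^{41}\omega$.

For the last term, apply Lemma~\ref{lem:conc}(b) with $r_k=Z^{36}/d_k(G)$ and $\theta=\Lambda/\Gamma_K(G)$. The sequence $\Gamma_k(G)$ is nondecreasing and $\Gamma_K(G)\ge Z^{10}\ge4\Gamma_0(G)$, so
\[
\mathcal M(X^G(i))\le\frac{\Lambda}{\Gamma_K(G)}\sum_kX_k^G(i)^2+2\Gamma_K(G)\le\sum_kb_k^G(i)-\Gamma_K(G).
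\]
For the singleton group, $\Gamma_K(G)\ge Z^{43}\omega$ covers the second and third terms. This proves the claim.

Next, $\Vh_k(\sinit,1)=\ip{\qh_k}{\lh_k}$, so $|X''_k|\le Z^{36}$ and, by Cauchy--Schwarz, $(X''_k)^2\le Nv_k$. Thus $\mathcal M(X'')\lesssim\sqrt{\nu\sum_kv_k}+\poly$. Put $\mathsf Q=\sqrt{\nu\sum_k\Upsilon_k}$. Using \eqref{eq:pdl}, the claim, the identity $\ip{x_k}{f_k}=-\ip{x_k}{b_k}$, and Lemma~\ref{lem:ftrl}, we obtain
\[
\sum_k\ip{q_k-q^\pi}{\ell_k}\le\sum_k\ip{x_k-q^\pi}{f_k}+\mathsf C+\mathcal M(X'')\lesssim\sqrt{\nu\Sigma_K}+\mathsf C+\mathsf Q+\poly .
\]

It remains to eliminate $\Sigma_K$ and $\mathsf C$. By \eqref{eq:crude3} and Lemma~\ref{lem:cost}, $\|b_k\|_*^2+\|b_k\|_*\le\poly\cdot\ip{x_k}{b_k}$. Together with Lemmas~\ref{lem:cost} and~\ref{lem:ftrl}, this gives
\[
\sqrt{\nu\Sigma_K}\lesssim\mathsf Q+\poly\cdot(1+\sqrt{\mathsf C}),\qquad \mathsf C\lesssim\sqrt{\nu\Sigma_K}+\mathsf Q+\poly .
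\]
By the AM--GM inequality, both quantities are $\lesssim\mathsf Q+\poly$. Finally, $\Upsilon_k\le\poly$, so Lemma~\ref{lem:conc}(a) gives $\sum_k\Upsilon_k\le2\sum_k\E_k\Upsilon_k+\poly$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:stoch}}\label{app:stoch}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
We have $v\le H\beta^2$, $\|g\|_*\le2Z^2\beta$, and $\beta\le\poly$. Hence $\Upsilon\le\poly\cdot\beta$. Write
\[
g(s,a,h)=\sum_{a'\ne a}\pi(a'|s,h)\bigl(Q^{\Ph}(s,a,h;\lh)-Q^{\Ph}(s,a',h;\lh)\bigr).
\]
By \eqref{eq:crude1}, $\E_k|g(s,a,h)|\le2Z^2(1-\pi(a|s,h))$. Lemma~\ref{lem:hell} gives $d\le2(q+\gamma)$, so
\[
\E_k\beta\le4Z^2\sum_{s,h}q(s,h)\sum_a\pi(a|s,h)\bigl(1-\pi(a|s,h)\bigr)+\poly\cdot\gamma .
\]
The inner sum is at most $2(1-\pi(\pi^\star(s)|s,h))$. Therefore $\E_k\beta\le8Z^2\dev_k+\poly\cdot\gamma_k$.
\end{proof}

\end{document}
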